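\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sd}{\mathsf{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\K}{\mathcal{K}}
\newcommand{\KL}{\mathcal{KL}}
\newcommand{\KLD}{\mathcal{KLD}}
\newcommand{\Beh}{\mathcal{B}}
\newcommand{\pp}{\preceq_{\mathrm p}}

\begin{document}

\title[Robust Controller Refinement Without Contraction]{Robust Controller Refinement for\\ Cyber-Physical Systems Without Contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Rungger and Tabuada showed that a robust controller for a symbolic model can be refined to the plant if the precision of the simulation relation contracts at every step. We remove the contraction assumption. The precision may be a vector, and each abstract transition may expand it by its own monotone, homogeneous map. For relations under which the model does not overestimate the input cost, a single test on the model is necessary and sufficient for every related plant to admit a controller enforcing practical input-output dynamical stability. If the positive abstract output costs and quantization errors are bounded away from zero, one further condition characterizes, in the same sense, when the offset in the robustness inequality can be removed. If the precision bounds the error in the output cost, then gain, decay rate and offset are transferred without loss up to any chosen disturbance level. For finite models the conditions are decidable with positive rational scalar weights and undecidable with matrix weights. The theorem of Rungger and Tabuada is recovered as a special case.
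\end{abstract}
\maketitle

\section{Introduction}

A robust cyber-physical system (CPS) should react moderately to moderate disturbances, and it should recover once they cease. Rungger and Tabuada~\cite{RT} express both demands by \emph{practical input-output dynamical stability} (pIODS). Their main result, \cite[Theorem~5]{RT}, refines a pIODS controller for a symbolic model to a pIODS controller for the plant.\footnote{Numbers of statements in \cite{RT} refer to the arXiv preprint of October 2013.} Continuous disturbances, even unbounded ones, need not be represented in the model.

This rests on a contraction assumption. The precision $\eps$ of the relation between model and plant must evolve according to
\[
\eps^+=\kappa+\beta\eps+\lambda\sd,\qquad \beta<1,
\]
on every transition, where $\kappa$ is a quantization error and $\sd$ measures the unmodeled disturbance. The assumption fails when an unstable plant loses a packet, or waits while a shared channel serves another plant. In such cases the discrete controller has to produce the contraction. Moreover, the theorem gives only a sufficient condition, and its estimate retains an offset caused by $\kappa$.

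In this paper each abstract transition $\tau$ has its own quantization error $\kappa_\tau$ and its own monotone, homogeneous map $A_\tau$, which propagates a vector of precisions. None of these maps has to be contractive. The response to a constant unit disturbance,
\[
\sigma_{t+1}=A_{t+1}(\sigma_t)+\one,
\]
depends only on the abstract behavior, and we call it the \emph{sensitivity}. An abstract controller is called \emph{admissible} if the abstract output cost, the quantization error and the sensitivity obey a pIODS inequality with respect to the abstract input cost. The sensitivity may thus become arbitrarily large during severe discrete faults.

We prove the following.
\begin{enumerate}
\item Every admissible controller refines to a pIODS controller, provided that the model does not overestimate the input cost. This proviso is not needed if the sensitivity and the quantization errors stay bounded, a case which contains \cite[Theorem~5]{RT}. Under the proviso, the offset disappears if the abstract output cost and the quantization error obey an inequality without offset (Theorem~\ref{t:main}).
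\item The conditions are necessary for the existence of controllers for all plants satisfying the proviso, even if these controllers have unlimited memory and observe all past disturbances. For the offset-free version we assume that the positive abstract output costs and quantization errors are bounded away from zero (Theorem~\ref{t:converse}). Examples show that neither this assumption nor the proviso can be dropped.
\item Suppose that, in addition to the proviso, the precision bounds the error in the output cost. For each fixed disturbance level, the abstract design then attains exactly those gains, decay rates and offsets that are attainable for all such plants. Above that level its guarantee degrades linearly (Theorem~\ref{t:gains}).
\item For finite models, finite memory suffices. The existence of an admissible controller, with or without offset, is in $\mathrm{NP}\cap\mathrm{coNP}$ for positive rational scalar weights and is undecidable for matrix weights (Theorem~\ref{t:finite}).
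\end{enumerate}
The necessity statements concern the family of all plants related to a given model. An individual plant can behave better than its model reveals. In Section~\ref{s:app} we treat a networked plant for which the criterion is exact.

\subsection{Related work}

The robustness notion originates in input-to-state dynamical stability~\cite{Gru02} and its discrete counterpart~\cite{TCRM14}. The closest work is~\cite{RT}, from which we take the framework, the parameterized relations and the modified input cost.

Feedback refinement relations~\cite{RWR17} need no stability assumption and are computed from vector-valued growth bounds. They and other relations have been characterized by the controller architectures they support~\cite{RWR17,CGJ24}. Approximate completeness is studied in~\cite{Liu17} and robustness margins of symbolic controllers in~\cite{AGS26}. These works do not address gain and recovery estimates for unbounded disturbances that the model omits. Apaza-Perez and Girard~\cite{AG24} optimize gain functions of finite transition systems. Their work concerns the abstract synthesis step and is complementary to ours.

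Trading expansion against contraction is a familiar idea for switched systems and lossy networks~\cite{KCL16,DT15}, and dwell-time conditions have been built into symbolic models~\cite{SGZ21}. Prabhakar and Garc\'ia Soto~\cite{PG17} label the edges of an abstraction with growth factors and obtain stabilizing switching laws from an energy game. Our scalar weights follow their idea.

That bounded responses imply exponential stability goes back to Perron~\cite{Per30}, and the peak gain of a positive linear system is known to be determined by constant inputs~\cite{Ran15}. See~\cite{Mir23} for monotone homogeneous systems, and~\cite{FV12} for the comparison of feedback and open-loop stabilization of positive switched systems. We use the constant-input principle in a game, with a response that need not be bounded. The arguments of Section~\ref{s:finite} adapt known techniques for mean-payoff parity games~\cite{CHJ05} and for matrix products~\cite{BT00}.

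\section{Preliminaries}

Let $\N=\{0,1,\dots\}$ and $E=\R^n_{\ge0}$. Vectors are ordered componentwise, $|\cdot|$ is the maximum norm, and $\one$ is the vector of ones. A maximum or supremum over the empty set is zero.

The class $\K$ consists of the continuous, strictly increasing functions $\R_{\ge0}\to\R_{\ge0}$ that vanish at zero, and $\K_\infty$ of its unbounded members. A function $\phi:\R_{\ge0}\times\N\to\R_{\ge0}$ is in $\KL$ if $\phi(\cdot,t)\in\K$ for all $t$ and $\phi(h,\cdot)$ decreases strictly to zero for all $h>0$. It is in $\KLD$ if moreover $\phi(h,0)=h$ and $\phi(h,s+t)=\phi(\phi(h,s),t)$.

A \emph{signal} on a set $\Beh$ assigns to each element of $\Beh$ a sequence in $\R_{\ge0}$. Operations on signals are pointwise, and bounds are always uniform over $\Beh$. We write $y\pp a$ if there are $\phi\in\KL$ and $\rho\ge0$ such that, on all of $\Beh$,
\begin{equation}\label{e:dom}
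y_t\le\max_{s\le t}\phi(a_s,t-s)+\rho,\qquad t\in\N.
\end{equation}
We write $y\preceq a$ if $\rho=0$ is possible. A bounded signal $y$ satisfies $y\pp a$ for every $a$. The following rules are proved in the appendix.

\begin{lemma}\label{l:calculus}
Let $\sqsubseteq$ stand for either $\preceq$ or $\pp$.
\begin{enumerate}
\item In \eqref{e:dom} one may take $\phi(h,t)=\mu(\gamma(h),t)$ with $\gamma\in\K$, $\mu\in\KLD$.
\item The relation $\sqsubseteq$ is transitive, and $y\le a$ implies $y\sqsubseteq a$.
\item If $y\sqsubseteq a$, $y'\sqsubseteq a$ and $\alpha\in\K$, then $y+y'\sqsubseteq a$, $\alpha(y)\sqsubseteq a$, and $(0,y_0,y_1,\dots)\sqsubseteq a$.
\end{enumerate}
\end{lemma}

\section{Robustness for Controlled CPS}

We recall the setting of~\cite{RT}. A \emph{system} $S=(X,X_0,U,r)$ has states $X$, initial states $X_0\subseteq X$, a nonempty input set $U=U^c\times U^d$ of controls and disturbances, and a set-valued transition map $r:X\times U\rightrightarrows X$. It is \emph{finite} if $X$ and $U$ are. The controls available at $x$ are
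\[
U^c(x)=\{u^c\in U^c\mid r(x,(u^c,u^d))\ne\emptyset\text{ for all }u^d\in U^d\}.
\]
A \emph{behavior} is a pair $(\xi,\nu)\in(X\times U)^\N$ with $\xi_0\in X_0$ and $\xi_{t+1}\in r(\xi_t,\nu_t)$. A \emph{history} is a finite sequence $(\xi_0,\nu_0,\dots,\xi_t)$ with the same properties. Input and output \emph{costs} are maps $I,O:X\times U\to\R_{\ge0}$. We regard them as signals, so that $O_t=O(\xi_t,\nu_t)$.

\begin{definition}\label{d:controller}
A \emph{controller} $C$ for $S$ consists of a nonempty set of \emph{admitted} states in $X_0$ and a partial map from histories $(\xi_0,\dots,\xi_t)$ to $U^c(\xi_t)$. A history or behavior is \emph{consistent} with $C$ if it starts in an admitted state and each of its controls is the value of $C$ at the preceding history. We require $C$ to be defined on every consistent history. The set of consistent behaviors is denoted by $\Beh(C)$.
\end{definition}

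In particular, no disturbance can block the closed loop.

\begin{definition}
The controller $C$ renders $(S,I,O)$ \emph{pIODS} if there are $\gamma\in\K$, $\mu\in\KLD$ and $\rho\ge0$ such that, on $\Beh(C)$,
\[
O_t\le\max_{s\le t}\mu(\gamma(I_s),t-s)+\rho,\qquad t\in\N.
\]
It renders $(S,I,O)$ \emph{IODS} if $\rho=0$ is possible.
\end{definition}

By Lemma~\ref{l:calculus}, these two properties are $O\pp I$ and $O\preceq I$.

\begin{remark}\label{r:controller}
In~\cite{RT} a controller is a system $S_C$ with an alternating relation $R_C$ from $S_C$ to $S$. A pair as in the hypothesis of \cite[Theorem~5]{RT} yields a controller in our sense: run $S_C$ alongside $S$ and resolve all choices by fixed selections. The consistent behaviors are then projections of behaviors of the composed system.

Conversely, given $C$, let the states of $S_C$ be the consistent histories. Let $S_C$ have a single control and the disturbances of $S$, and let its transitions append one step. Relate each history to its last state, to the control prescribed by $C$, and to equal disturbances. This is an alternating simulation relation, and the behaviors of the composed system project onto $\Beh(C)$.
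\end{remark}

\section{Weighted Simulation Relations}

\subsection{Weighted models and their plants}

\begin{definition}
A \emph{weighted model} $M$ consists of a system $\hat S$ with costs $\hat I,\hat O$, an initial precision $\kappa_0\ge0$, and, for each transition $\tau=(\hat x,\hat u,\hat x')$ with $\hat x'\in\hat r(\hat x,\hat u)$, a number $\kappa_\tau\ge0$ and a map $A_\tau:E\to E$. Each $A_\tau$ is monotone and satisfies $A_\tau(h\eps)=hA_\tau(\eps)$ for $h\ge0$. The model is \emph{finite} if $\hat S$ is.
\end{definition}

Nonnegative matrices, and their componentwise maxima and minima as maps, are examples of such $A_\tau$. For $R\subseteq\hat X\times X\times\hat U\times U$ we denote by $R_X$ the projection onto $\hat X\times X$.

\begin{definition}\label{d:rel}
Let $M$ be a weighted model, $(S,I,O)$ a system with costs, and $\sd:\hat U\times U\to\R_{\ge0}$. A family $R(\eps)\subseteq\hat X\times X\times\hat U\times U$, $\eps\in E$, is a \emph{weighted alternating simulation relation} from $M$ to $(S,I,O)$ if the following hold.
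\begin{enumerate}
\item For each $\hat x_0\in\hat X_0$ there is $x_0\in X_0$ with $(\hat x_0,x_0)\in R_X(\kappa_0\one)$.
\item For all $\eps\in E$, $(\hat x,x)\in R_X(\eps)$ and $\hat u^c\in\hat U^c(\hat x)$ there is $u^c\in U^c(x)$ such that for each $u^d\in U^d$ there is $\hat u^d\in\hat U^d$ for which $u=(u^c,u^d)$ and $\hat u=(\hat u^c,\hat u^d)$ satisfy:
\begin{enumerate}
\item $(\hat x,x,\hat u,u)\in R(\eps)$;
\item for each $x'\in r(x,u)$ there is a transition $\tau=(\hat x,\hat u,\hat x')$ with
\[
(\hat x',x')\in R_X\big(A_\tau(\eps)+(\kappa_\tau+\sd(\hat u,u))\one\big).
\]
\end{enumerate}
\item There are $\gamma_I,\gamma_O\in\K$ such that all $(\hat x,x,\hat u,u)\in R(\eps)$ satisfy, with $\eps'=\max\{|\eps|,\sd(\hat u,u)\}$,
\[
\hat I(\hat x,\hat u)\le I(x,u)+\gamma_I(\eps'),\qquad
O(x,u)\le\hat O(\hat x,\hat u)+\gamma_O(\eps').
\]
\end{enumerate}
We then call $(S,I,O)$, together with $R$ and $\sd$, a \emph{plant of $M$}. The plant is \emph{input-exact} if $\hat I(\hat x,\hat u)\le I(x,u)$ on every $R(\eps)$. It is \emph{normalized} if in addition $O(x,u)\le\hat O(\hat x,\hat u)+|\eps|$ on every $R(\eps)$.
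\end{definition}

As in~\cite{RT}, the unmodeled disturbances enter the input cost through
\[
\Gamma(x,u)=\sup\{\sd(\hat u,u)\mid \exists\,\eps,\hat x:(\hat x,x,\hat u,u)\in R(\eps)\},
\qquad I'=\max\{I,\Gamma\}.
\]
Throughout, $\Gamma$ is taken to be finite, so that $I'$ is a cost function.

\begin{example}\label{ex:RT}
Consider a $(\kappa,\beta,\lambda)$-contractive relation in the sense of \cite[Definition~7]{RT}. Put $n=1$, $A_\tau(\eps)=\beta\eps$, $\kappa_0=\kappa_\tau=\kappa$, and $R(\eps)=\emptyset$ for $\eps<\kappa$. Since these relations increase with $\eps$, Definition~\ref{d:rel} holds with the distance $\max\{1,\lambda\}\sd$. The constant factor in $\Gamma$ does not affect pIODS.
\end{example}

\subsection{Propagation of the precision}

Along a behavior of $\hat S$, let $A_t$ and $\kappa_t$, $t\ge1$, be the weights of the transition from time $t-1$ to time $t$. Together with $\kappa_0$ this defines a signal $\kappa$. A sequence of mismatches $d_t\ge0$ produces the precisions
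\begin{equation}\label{e:eps}
\eps_0=\kappa_0\one,\qquad
\eps_{t+1}=A_{t+1}(\eps_t)+(\kappa_{t+1}+d_t)\one .
\end{equation}
The \emph{sensitivity} is given by
\[
\sigma_0=\begin{cases}\one&\text{if }\kappa_0>0,\\0&\text{if }\kappa_0=0,\end{cases}
\qquad \sigma_{t+1}=A_{t+1}(\sigma_t)+\one .
\]
We measure $\eps_t$ in units of a reference trajectory such as $\sigma_t$. In these units one step of \eqref{e:eps} is an averaging operation, however much $A_{t+1}$ expands.

\begin{lemma}\label{l:step}
Let $A:E\to E$ be monotone and homogeneous. Let $\eps,p\in E$, $c>0$ and $k,d,v\ge0$, where $\eps\le vp$ and either $k=0$ or $v\ge1$. Put
\[
\eps^+=A(\eps)+(k+d)\one,\qquad p^+=A(p)+(k+c)\one .
\]
Then, for every $P\ge|p^+|$,
\[
\eps^+\le\max\Big\{\frac dc,\ \Big(1-\frac cP\Big)v+\frac dP\Big\}\,p^+ .
\]
\end{lemma}

\begin{proof}
We have $A(\eps)+k\one\le v(A(p)+k\one)=v(p^+-c\one)$. Hence
\[
\frac{\eps_i^+}{p_i^+}\le(1-\eta_i)v+\eta_i\frac dc,\qquad \eta_i=\frac c{p_i^+}\in\Big[\frac cP,1\Big].
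\]
The right-hand side is affine in $\eta_i$, so it is largest at an endpoint.
\end{proof}

The second part of the next lemma allows us to work with unbounded sensitivities. It involves the past only through quantities with fading memory.

\begin{lemma}\label{l:error}
Fix a behavior of $\hat S$.
\begin{enumerate}
\item If $|\sigma_t|\le G$ for all $t$, then $|A_t\circ\dots\circ A_{s+1}(\one)|\le G(1-1/G)^{t-s}$ for $1\le s<t$.
\item Let $\eps$ solve \eqref{e:eps}. Put $w_0=\kappa_0$, $w_t=\kappa_t+d_{t-1}$ for $t\ge1$, and
\[
H_t=\max\Big\{1,\ \max_{s\le t}\frac{|\sigma_s|}{\sqrt{1+t-s}}\Big\},\qquad
W_t=\max_{s\le t}\frac{w_s}{1+t-s}.
\]
Then $|\eps_t|\le2400\,H_t^7\,W_t$ for all $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (1), start from $\one\le\sigma_s$ and apply Lemma~\ref{l:step} repeatedly with $k=d=0$, $c=1$ and $P=G$.

For (2), note that $\eps_0=w_0\sigma_0$ and that $|\sigma_t|\ge1$ for $t\ge1$. Lemma~\ref{l:step} with $k=0$, $c=1$, $d=w_{t+1}$ and $P=|\sigma_{t+1}|$ shows that $\eps_t\le v_t\sigma_t$, where
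\[
v_0=w_0,\qquad v_{t+1}=(1-1/|\sigma_{t+1}|)v_t+w_{t+1}.
\]
Therefore
\[
v_t\le\sum_{s=0}^t w_s\exp\Big(-\sum_{j=s+1}^t\frac1{|\sigma_j|}\Big).
\]
Since $|\sigma_j|\le H_t\sqrt{1+t-j}$, the inner sum is at least $H_t^{-1}\sum_{i=1}^{t-s}i^{-1/2}\ge\sqrt{t-s}/H_t$. Using $w_s\le(1+t-s)W_t$ and $\exp(-h)\le720/h^6$, we get
\[
v_t\le W_t\sum_{m\ge0}(1+m)\exp(-\sqrt m/H_t)
\le W_t\Big(1+1440H_t^6\sum_{m\ge1}m^{-2}\Big)\le2400H_t^6W_t .
\]
The claim follows from $|\eps_t|\le v_t|\sigma_t|\le v_tH_t$.
\end{proof}

\section{Controller Design}

This section answers the following question.
\begin{center}
\emph{Which condition on a weighted model is equivalent to the existence\\ of robust controllers for all of its input-exact plants?}
\end{center}

\begin{definition}
A controller $\hat C$ for $\hat S$ is \emph{admissible} if
\[
\hat O+\kappa+|\sigma|\ \pp\ \hat I\qquad\text{on }\Beh(\hat C).
\]
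It is \emph{exactly admissible} if moreover $\hat O+\kappa\preceq\hat I$ on $\Beh(\hat C)$.
\end{definition}

Neither condition involves the plant or its disturbances.

\subsection{Controller refinement}

\begin{theorem}\label{t:main}
Let $(S,I,O)$ be a plant of the weighted model $M$, and let $\hat C$ be a controller for $\hat S$. There is a controller $C$ for $S$, which admits every $x_0\in X_0$ related by $R_X(\kappa_0\one)$ to a state admitted by $\hat C$, with the following properties.
\begin{enumerate}
\item If the plant is input-exact and $\hat C$ is admissible, then $C$ renders $(S,I',O)$ pIODS.
\item If the plant is input-exact and $\hat C$ is exactly admissible, then $C$ renders $(S,I',O)$ IODS.
\item If $\hat C$ renders $(\hat S,\hat I,\hat O)$ pIODS and $\kappa+|\sigma|$ is bounded on $\Beh(\hat C)$, then $C$ renders $(S,I',O)$ pIODS, whether or not the plant is input-exact.
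\end{enumerate}
\end{theorem}

The controller is supplied by the next lemma, whose proof is in the appendix. We call it the \emph{refinement} of $\hat C$. As in~\cite{RT}, it has access to the state and to past disturbances.

\begin{lemma}\label{l:refine}
There is a controller $C$ for $S$, with the admitted states described in Theorem~\ref{t:main}, and a map assigning to each $(\xi,\nu)\in\Beh(C)$ some $(\hat\xi,\hat\nu)\in\Beh(\hat C)$ such that
\[
(\hat\xi_t,\xi_t,\hat\nu_t,\nu_t)\in R(\eps_t),\qquad t\in\N,
\]
where $\eps$ solves \eqref{e:eps} with $d_t=\sd(\hat\nu_t,\nu_t)\le\Gamma(\xi_t,\nu_t)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{t:main}]
By Lemma~\ref{l:refine} we may regard all abstract signals as signals on $\Beh(C)$. We use Lemma~\ref{l:calculus} freely. With the notation of Lemma~\ref{l:error}, we have $W\preceq w$, $d\le I'$, and
\begin{equation}\label{e:out}
O\le\hat O+\gamma_O(|\eps|+d).
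\end{equation}

We treat (1) and (2) together, letting $\sqsubseteq$ stand for $\pp$ in the first case and for $\preceq$ in the second. Input-exactness gives $\hat I\le I'$, so $\hat O\sqsubseteq I'$ and $\kappa\sqsubseteq I'$. The signal $w$ is the sum of $\kappa$ and a delayed copy of $d$, hence $W\sqsubseteq I'$.

By admissibility there is $\rho\ge1$ such that $y=\max\{0,|\sigma|-\rho\}$ satisfies $y\preceq\hat I$. Put
\[
Y_t=\max_{s\le t}\frac{y_s}{\sqrt{1+t-s}} .
\]
Then $Y\preceq y\preceq I'$ and $H\le\rho+Y$. Lemma~\ref{l:error}(2) yields
\[
|\eps|\le\alpha(Y+W),\qquad\alpha(h)=2400(\rho+h)^7h .
\]
The function $\alpha$ is of class $\K$, so $\rho$ contributes no offset and $|\eps|\sqsubseteq I'$. Now \eqref{e:out} gives $O\sqsubseteq I'$.

In case (3) the signals $H$ and $\kappa$ are bounded. Thus $w\pp d$, and Lemma~\ref{l:error}(2) gives $|\eps|\pp d\le I'$. It follows that
\[
\hat O\pp\hat I\le I+\gamma_I(|\eps|+d)\pp I',
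\]
and \eqref{e:out} gives $O\pp I'$.
\end{proof}

\begin{remark}
In Example~\ref{ex:RT} we have $\kappa_t=\kappa$ and $\sigma_t\le1/(1-\beta)$ on every behavior. Hence part (3) and Remark~\ref{r:controller} give \cite[Theorem~5]{RT}. The assumption made there that the least precision relating two states is attained is not needed.
\end{remark}

\begin{remark}\label{r:exact}
Input-exactness cannot be dropped from (1) or (2). Let $\hat S$ be the single path $0,1,2,\dots$, with $A_\tau=2$, $\kappa_\tau=0$, $\kappa_0=1$, $\hat O=0$ and $\hat I_t=2^t$. Then $\sigma_t\le2\hat I_t$, so the only controller is exactly admissible. The same path with $I=0$ and $O_t=2^t$ is a plant: take $\sd=0$ and $\gamma_I=\gamma_O=\mathrm{id}$, and relate $t$ to itself when $\eps\ge2^t$. This plant is not pIODS.
\end{remark}

\subsection{Necessity}

The \emph{worst-case plant} $S^\star$ of $M$ has states $(\hat x,\eta)\in\hat X\times E$, initial states $\hat X_0\times\{\kappa_0\one\}$, controls $\hat U^c$ and disturbances $(\hat u^d,d)\in\hat U^d\times\R_{\ge0}$. The successors of $(\hat x,\eta)$ under $(\hat u,d)$ are
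\[
\big(\hat x',\,A_\tau(\eta)+(\kappa_\tau+d)\one\big),\qquad\tau=(\hat x,\hat u,\hat x')\text{ a transition of }\hat S .
\]
Its costs are $I^\star=\hat I(\hat x,\hat u)$ and $O^\star=\hat O(\hat x,\hat u)+|\eta|$. Let $R(\eps)$ consist of all tuples $(\hat x,(\hat x,\eta),\hat u,(\hat u,d))$ with $\eta\le\eps$, and let the distance be $d$. Copying inputs and transitions and using the monotonicity of $A_\tau$, we see that $S^\star$ is a normalized plant of $M$ with $\Gamma=d$.

\begin{theorem}\label{t:converse}
For every weighted model $M$ the following are equivalent.
\begin{enumerate}
\item[(i)] Every input-exact plant of $M$ has a controller rendering $(S,I',O)$ pIODS.
\item[(ii)] The worst-case plant has such a controller.
\item[(iii)] There is an admissible controller for $\hat S$.
\end{enumerate}
Suppose that the positive values of $\hat O$ and $\kappa$ are bounded away from zero, as is the case if $M$ is finite. Then the equivalence also holds with ``IODS'' in (i) and (ii) and ``exactly admissible'' in (iii).
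\end{theorem}

The proof uses the following lemma, also proved in the appendix. For $c>0$, let $z^c$ be the solution of \eqref{e:eps} with $d_t=c$ for all $t$. It is determined by the abstract behavior.

\begin{lemma}\label{l:lift}
For every controller $C^\star$ for $S^\star$ and every $c>0$ there is a controller $\hat C$ for $\hat S$ such that, for each $(\hat\xi,\hat\nu)\in\Beh(\hat C)$, the states $(\hat\xi_t,z^c_t)$ and inputs $(\hat\nu_t,c)$ form a behavior in $\Beh(C^\star)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{t:converse}]
In both versions, (iii) implies (i) by Theorem~\ref{t:main}, and (i) implies (ii) because $S^\star$ is input-exact.

Let $C^\star$ be as in (ii), with parameters $(\gamma,\mu,\rho)$. Choose $c>0$ and take $\hat C$ from Lemma~\ref{l:lift}. Along the lifted behaviors the modified input cost is $\max\{\hat I,c\}$. So on $\Beh(\hat C)$,
\begin{equation}\label{e:probe}
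\hat O_t+|z^c_t|\le\max\{b_t,\gamma(c)\}+\rho,\qquad
b_t=\max_{s\le t}\mu(\gamma(\hat I_s),t-s).
\end{equation}
In particular $\hat O+|z^c|\pp\hat I$. Clearly $z^c_t\ge\kappa_t\one$. Put $c'=\min\{c,\kappa_0\}$ if $\kappa_0>0$, and $c'=c$ otherwise. Then $z^c_0\ge c'\sigma_0$, and inductively
\[
z^c_{t+1}\ge A_{t+1}(c'\sigma_t)+c'\one=c'\sigma_{t+1}.
\]
Hence $\hat C$ is admissible.

For the second version we have $\rho=0$. Let $\delta>0$ be a lower bound for the positive values of $\hat O$ and $\kappa$, and choose $c$ above so small that $\gamma(c)<\delta$. The number $\hat O_t+\kappa_t$ is either zero or larger than $\gamma(c)$. By \eqref{e:probe} it is at most $b_t$ in both cases. Thus $\hat C$ is exactly admissible.
\end{proof}

\begin{remark}
If $M$ is finite, an admissible controller keeps $\kappa+|\sigma|$ bounded. By Theorem~\ref{t:main}(3), the pIODS version of (i) then extends to all plants of $M$.
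\end{remark}

\begin{remark}
The additional assumption in the IODS version cannot be dropped. Take one abstract state, one abstract disturbance, controls $\hat u\in[0,1]$, $A_\tau=1-\hat u$, $\hat O=\hat u$, and $\hat I=\kappa=0$. An exactly admissible controller would have to choose $\hat u=0$ forever, and then $\sigma_t=t$. So none exists.

In $S^\star$, however, the feedback $\hat u=\eta/(1+\eta)$ gives $O^\star\le2\eta$ and $\eta^+=\eta-2\chi(\eta)+d$, where $\chi(\eta)=\eta^2/(2+2\eta)$. Distinguishing whether $d\le\chi(\eta)$, we find
\[
\eta^+\le\max\{g(\eta),\ \chi^{-1}(d)+d\},\qquad g=\mathrm{id}-\chi\in\K .
\]
The iterates of $g$ decrease to zero and $\eta_0=0$. Hence $\eta\preceq d$, and the closed loop is IODS.
\end{remark}

\subsection{Gains}

We turn to prescribed parameters. Fix $\gamma\in\K$, $\mu\in\KLD$ and $\rho\ge0$, and write
\[
B_t[a]=\max_{s\le t}\mu(\gamma(a_s),t-s)+\rho .
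\]
The next theorem shows that nothing is lost by replacing all unmodeled disturbances up to a level $c$ with the single constant $c$.

\begin{theorem}\label{t:gains}
For every weighted model $M$ and every $c>0$ the following are equivalent.
\begin{enumerate}
\item[(i)] Every normalized plant has a controller such that $O_t\le B_t[I]$, $t\in\N$, on all consistent behaviors along which $\Gamma\le c$.
\item[(ii)] There is a controller $\hat C$ for $\hat S$ with $\hat O_t+|z^c_t|\le B_t[\hat I]$, $t\in\N$, on $\Beh(\hat C)$.
\item[(iii)] Every normalized plant has a controller such that, on all consistent behaviors,
\[
O_t\le B_t[I]\,\max\Big\{1,\ \max_{s<t}\frac{\Gamma_s}c\Big\},\qquad t\in\N .
\]
\end{enumerate}
Suppose that the controller in (ii) also ensures $|z^c|\le Z$, and put $\beta=1-c/Z$. Then its refinement to any normalized plant satisfies, for every $\theta\in(\beta,1]$,
\begin{equation}\label{e:sharp}
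O_t\le B_t[I]\,\max\Big\{1,\ \frac{1-\beta}{\theta-\beta}\,\max_{s<t}\theta^{t-s}\frac{\Gamma_s}c\Big\},\qquad t\in\N .
\end{equation}
The factor $(1-\beta)/(\theta-\beta)$ cannot be reduced in general.
\end{theorem}

\begin{proof}
Clearly (iii) implies (i). Applying (i) to $S^\star$ and using Lemma~\ref{l:lift} gives (ii).

Assume (ii) and let $C$ be the refinement of $\hat C$. If $\eps_t\le v_tz^c_t$ with $v_t\ge1$, then
\begin{equation}\label{e:scale}
O_t\le\hat O_t+|\eps_t|\le v_t(\hat O_t+|z^c_t|)\le v_tB_t[\hat I]\le v_tB_t[I].
\end{equation}
We have $\eps_0=z^c_0$. By Lemma~\ref{l:step} with $k=\kappa_{t+1}$, we may take $v_0=1$ and $v_{t+1}=\max\{v_t,d_t/c\}$. Since $d\le\Gamma$, this proves (iii).

If $|z^c|\le Z$, the same lemma with $P=Z$ allows us to take instead
\[
v_0=1,\qquad v_{t+1}=\max\{1,\ d_t/c,\ \beta v_t+(1-\beta)d_t/c\}.
\]
Put $m_t=\max_{s<t}\theta^{t-1-s}d_s/c$ and $L=\theta(1-\beta)/(\theta-\beta)$. Then
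\[
L\ge1,\qquad \beta L/\theta+1-\beta=L,\qquad m_t\le m_{t+1}/\theta,\qquad d_t/c\le m_{t+1}.
\]
We show by induction that $v_t\le\max\{1,Lm_t\}$. If $Lm_{t+1}/\theta\le1$, then $v_t\le1$ and $d_t/c\le1$, so $v_{t+1}=1$. Otherwise $v_t\le Lm_{t+1}/\theta$, and the last two terms in the definition of $v_{t+1}$ are at most $Lm_{t+1}$. Inserting this bound in \eqref{e:scale} gives \eqref{e:sharp}.

For sharpness take one abstract state and one input, with $A_\tau=\beta$, $\hat I=\hat O=\kappa=0$ and $\rho=Z=c/(1-\beta)$. Then (ii) holds. In $S^\star$ the disturbance $d_s=D\theta^s$ gives
\[
O^\star_t=D\,\frac{\theta^t-\beta^t}{\theta-\beta},
\]
while the right-hand side of \eqref{e:sharp} is $\max\{\rho,D\theta^t/(\theta-\beta)\}$ for $t\ge1$. Choosing first $t$ and then $D$ large shows that a smaller factor fails.
\end{proof}

\section{Finite Symbolic Models}\label{s:finite}

For finite models the conditions above lead to games between the controller, who picks $\hat u^c\in\hat U^c(\hat x)$, and an opponent, who picks $\hat u^d$ and $\hat x'$. A controller without an available move loses. In algorithmic statements the model is listed explicitly and its data are rational.

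We use two known results.
\begin{itemize}
\item In a finite mean-payoff game with real weights, both players have memoryless strategies that are optimal from all positions~\cite{EM79,GKK88}.
\item Given rational column-stochastic matrices $P_1,\dots,P_m$, a rational probability vector $\pi$, a vector $f\in\{0,1\}^n$ and a rational $\ell\in(0,1)$, it is undecidable whether some finite product $P$ of the $P_i$ satisfies $f^\top P\pi<\ell$. This is the emptiness problem for probabilistic automata~\cite{BC03}, with accepting and rejecting states exchanged.
\end{itemize}

\begin{theorem}\label{t:finite}
Let $M$ be a finite weighted model.
\begin{enumerate}
\item Let $\rho>0$ and $\delta>0$. If statement (ii) of Theorem~\ref{t:gains} holds, a finite safety game yields a finite-memory controller that satisfies it with $(1+\delta)^2B_t[\hat I]$ in place of $B_t[\hat I]$.
\item If an admissible (exactly admissible) controller exists, then there is one with finite memory. If the $A_\tau$ are matrices, an algorithm finds one whenever one exists.
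\item If $n=1$ and the $A_\tau$ are positive numbers, the existence of an admissible (exactly admissible) controller is decidable and lies in $\mathrm{NP}\cap\mathrm{coNP}$.
\item If the $A_\tau$ are nonnegative matrices and $n$ is part of the input, both problems are undecidable, even for one abstract state and $\hat I=\hat O=\kappa=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Call step $t$ \emph{disturbed} if $\hat I_t>0$ and \emph{costly} if $\hat O_t+\kappa_t>0$. The signals $\hat I,\hat O,\kappa$ take finitely many values, so a controller is admissible if and only if $|\sigma|$ is bounded. It is exactly admissible if and only if, in addition, there is $T\in\N$ such that
\begin{equation}\label{e:window}
\text{each costly step $t$ has a disturbed step $s$ with $t-T\le s\le t$.}
\end{equation}
Indeed, if \eqref{e:dom} holds for $y=\hat O+\kappa$ and $a=\hat I$ with $\rho=0$, choose $T$ such that $\phi(\max\hat I,T)$ is below the least positive value of $y$. Conversely, \eqref{e:window} gives \eqref{e:dom} with $\rho=0$ and $\phi(h,t)=Dh2^{-t}$ for large $D$.

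\emph{Proof of (1).} Define $\bar z$ like $z^c$, but round each component up to a multiple of $\delta c$ after every transition. Rounding adds at most $\delta c\one$, so by induction $z^c_t\le\bar z_t\le(1+\delta)z^c_t$. The signal $\bar b_t=\max\{\delta\rho,B_t[\hat I]-\rho\}$ takes finitely many values and obeys
\[
\bar b_t=\max\{\delta\rho,\ \mu(\bar b_{t-1},1),\ \gamma(\hat I_t)\},\qquad\bar b_{-1}=\delta\rho .
\]
Thus the requirement $\hat O_t+|\bar z_t|\le(1+\delta)(\bar b_t+\rho)$ is a safety game with finitely many safe positions $(\hat\xi_t,\bar z_t,\bar b_{t-1})$. The controller in (ii) wins it. A memoryless winning strategy therefore exists, and it ensures
\[
\hat O_t+|z^c_t|\le(1+\delta)(B_t[\hat I]+\delta\rho)\le(1+\delta)^2B_t[\hat I].
\]

\emph{Proof of (2).} Let $\bar\sigma_0=\sigma_0$ and $\bar\sigma_{t+1}=\lceil A_{t+1}(\bar\sigma_t)\rceil+\one$. By induction $\sigma\le\bar\sigma\le2\sigma$. For $N\in\N$, require $|\bar\sigma|\le N$ and, in the exact case, \eqref{e:window} with $T=N$. This is a finite safety game. By the preceding characterization, a controller of the desired kind exists if and only if the game can be won for some $N$. We solve these games for $N=1,2,\dots$ in turn.

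\emph{Proof of (3).} We treat exact admissibility. A position consists of $\hat\xi_t$, a bit recording whether $\kappa_t>0$, and a mode, \emph{nominal} or \emph{recovering}. Initially the mode is nominal. When choosing its input, the controller may switch from recovering to nominal; the resulting mode is the mode of the step. After a disturbed step the mode becomes recovering, and otherwise it is kept. A step is \emph{fatal} if it is costly, undisturbed and nominal. It is \emph{accepting} if it is disturbed or nominal.

Call a strategy \emph{good} if it avoids fatal steps, keeps $\sigma$ bounded, and produces accepting steps with uniformly bounded gaps. An exactly admissible controller gives a good strategy from an initial position: switch to nominal after $T$ consecutive undisturbed steps. Conversely, under a good strategy a costly undisturbed step is recovering. All steps since the last disturbed one, up to and including this step, are then non-accepting. So \eqref{e:window} holds.

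For a set $V$ of positions, call a move \emph{$V$-safe} if none of its outcomes is fatal or leaves $V$. Start with the set of all positions and repeat the following until nothing changes. If some positions have no $V$-safe move, delete them. Otherwise delete the positions from which the controller, using $V$-safe moves, cannot force an accepting step, or cannot force a negative mean payoff for the weights $\log A_\tau$.

A good strategy never reaches a deleted position. For if it stays in $V$, its moves are $V$-safe, and from each position it reaches it forces an accepting step. It also forces a negative mean payoff, by Lemma~\ref{l:error}(1).

On the final set $V$ there is a memoryless $V$-safe strategy under which the product of the $A_\tau$ along every cycle is less than one. Under this strategy the products along paths of length $L$ tend to zero uniformly as $L\to\infty$. A second $V$-safe strategy forces an accepting step within $|V|$ steps. Alternate $L$ steps of the first strategy with one run of the second. For large $L$, each such block has length at most $L+|V|$, contains an accepting step, and has product at most $1/2$. Hence $\sigma$ is bounded and the strategy is good.

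So an exactly admissible controller exists if and only if $V$ contains an initial position. For admissibility, use the same procedure with no step fatal and every step accepting.

The procedure runs in polynomial time, apart from polynomially many queries about the sign of a mean-payoff value. Either answer to such a query is certified by a memoryless strategy. The certificate is checked by comparing the products along reachable cycles with one, which dynamic programming does exactly in polynomial time. Since $\mathrm P^{\mathrm{NP}\cap\mathrm{coNP}}=\mathrm{NP}\cap\mathrm{coNP}$, the claim follows.

\emph{Proof of (4).} Given $P_1,\dots,P_m,\pi,f,\ell$ as above, take one state, one disturbance, and controls $0,\dots,m$. Control $i\ge1$ has weight $P_i$ and control $0$ has weight $\pi f^\top/\ell$. With $\hat I=\hat O=\kappa=0$, both kinds of admissibility mean that $\sigma$ is bounded.

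If $f^\top P\pi<\ell$ for some product $P$, repeat the controls that form $P$, followed by $0$. The product over one period is $\pi f^\top P/\ell$, whose spectral radius is $f^\top P\pi/\ell<1$. So $\sigma$ is bounded.

Otherwise consider any control sequence. If $0$ occurs finitely often, all later weights preserve the sum of the entries of a vector. If $0$ occurs infinitely often, propagate $\pi\le\one$ from time $1$; after each further occurrence of $0$ the result is at least $\pi$. In both cases Lemma~\ref{l:error}(1) shows that $\sigma$ is unbounded.
\end{proof}

\section{A Mobile Robot Example}\label{s:app}

We consider $n$ robots with unstable error dynamics that share a channel subject to jamming. Thresholds of the kind derived below are familiar in networked control, see for instance~\cite{DT15}. Here the threshold and its necessity both follow from the sensitivity.

{\bf The system description.} Let $0<b<1<a$ and $0<p<1$. At each step the controller addresses one robot $i$, and the environment picks a jamming bit $j\in\{0,1\}$ and a vector $\omega\in\R^n$. The tracking errors start at zero and evolve by
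\[
x_k^+=\begin{cases}bx_k+\omega_k&\text{if }k=i\text{ and }j=0,\\ ax_k+\omega_k&\text{otherwise.}\end{cases}
\]
Jamming in excess of the rate $p$ is recorded by $q^+=\max\{0,q+j-p\}$, with $q_0=0$. The costs are $I=q$ and $O=|x|$. Neither $\omega$ nor the duration of the jamming is bounded.

{\bf The symbolic model.} The model has state $q$, inputs $(i,j)$, $\hat I=q$ and $\hat O=\kappa=0$. The map $A_\tau$ is the diagonal matrix of the factors $a$ and $b$ above. The relation $R(\eps)$ requires equal values of $q,i,j$ and $|x_k|\le\eps_k$ for all $k$, and $\sd=|\omega|$. This gives a normalized plant with $I'=\max\{q,|\omega|\}$. For $n\ge2$ every $A_\tau$ has the eigenvalue $a>1$. Under persistent jamming $\sigma$ is unbounded for every controller.

{\bf Controller refinement.} Put $\vartheta=a(b/a)^{(1-p)/n}$. We claim that the plant can be rendered IODS with respect to $(I',O)$ if $\vartheta<1$, and not even pIODS if $\vartheta\ge1$.

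Let $\vartheta<1$. Address each robot until a packet gets through, and then move cyclically to the next. Between times $s$ and $t$ at most $p(t-s)+q_t$ steps are jammed, so each robot receives at least $((1-p)(t-s)-q_t)/n-1$ packets. Every diagonal entry of $A_t\cdots A_{s+1}$ is therefore at most $\vartheta^{t-s}(a/b)^{1+q_t/n}$. Summing over $s$ gives
\[
|\sigma_t|\le\frac{(a/b)^{1+q_t/n}}{1-\vartheta}.
\]
Thus $|\sigma|\pp\hat I$, the schedule is exactly admissible, and Theorem~\ref{t:main}(2) applies.

Let $\vartheta\ge1$, and jam step $t$ exactly when $\lfloor p(t+1)\rfloor>\lfloor pt\rfloor$. The number of jammed steps in any window of length $m$ differs from $pm$ by less than one, so $q<1$ throughout. In such a window some robot receives at most $((1-p)m+1)/n$ packets, and its diagonal entry is at least $\vartheta^mb/a\ge b/a$. By Lemma~\ref{l:error}(1), $\sigma$ is unbounded although $\hat I$ is bounded. So no controller is admissible. Restricting the plant to $\omega=d\one$, $d\ge0$, gives the worst-case plant, and Theorem~\ref{t:converse} proves the claim.

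{\bf Removing an offset.} Theorem~\ref{t:main}(2) is also useful in the contractive case. The robot of \cite[Section~7]{RT} obeys $x^+=0.8x+u+\omega$ and follows a cycle of integer reference points. Isolated dropouts force $u=0$, and states and controls are discretized with spacing $0.1$. The estimate obtained there has the offset $0.25$.

Suppose that the robot starts on its reference, so that $\kappa_0=0$. Round abstract successors to the nearest grid point, let $\kappa_\tau$ be the actual rounding error, and let $\hat O$ be the distance to the reference. Whenever the channel permits, choose the control that puts the abstract successor on the next reference point. Multiplying a reference point by $0.8$ gives a grid point, so $\hat O_t+\kappa_t=0$ unless there was a dropout at time $t-1$ or $t-2$. Since $\sigma\le5$, this controller is exactly admissible, and its refinement is IODS.

\appendix
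\section{Proofs of the Auxiliary Lemmas}

\begin{proof}[Proof of Lemma~\ref{l:calculus}]
(1) By Sontag's lemma \cite[Proposition~7]{Son98}, applied after linear interpolation in $t$, every $\phi\in\KL$ satisfies
\begin{equation}\label{e:sontag}
\phi(h,t)\le\alpha_1(\alpha_2(h)2^{-t})
\end{equation}
for some $\alpha_1,\alpha_2\in\K_\infty$. Take $\gamma=\alpha_1\circ\alpha_2$ and $\mu(h,t)=\alpha_1(\alpha_1^{-1}(h)2^{-t})$. Then $\mu\in\KLD$, and $\mu(\gamma(h),t)$ is the right-hand side of \eqref{e:sontag}.

(2) If $y\le a$, use $\phi(h,t)=h2^{-t}$. Now let $y\sqsubseteq y'$ hold with $(\phi,\rho)$ and $y'\sqsubseteq a$ with $(\phi',\rho')$. Since $\phi(h+\rho',i)\le\phi(2h,i)+\phi(2\rho',0)$, we have
\[
y_t\le\max_{s\le t}\ \max_{i+j=t-s}\phi(2\phi'(a_s,j),i)+\phi(2\rho',0)+\rho .
\]
If $i+j=k$, then $i$ or $j$ is at least $\lceil k/2\rceil$. So the inner maximum is at most $\phi''(a_s,t-s)$, where
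\[
\phi''(h,k)=\phi(2\phi'(h,0),\lceil k/2\rceil)+\phi(2\phi'(h,\lceil k/2\rceil),0)+h2^{-k}
\]
is of class $\KL$. The new offset vanishes if $\rho=\rho'=0$.

(3) Let $(\phi,\rho)$ and $(\phi',\rho')$ be the data for $y\sqsubseteq a$ and $y'\sqsubseteq a$. For the sum use $2(\phi+\phi')$ and $\rho+\rho'$. For $\alpha(y)$ use $\alpha(2\phi)$ and $\alpha(2\rho)$. For the delayed signal use $\alpha_1(2\alpha_2(h)2^{-t})$, with $\alpha_1,\alpha_2$ from \eqref{e:sontag}, and $\rho$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:refine}]
Fix selections for all existential quantifiers in Definition~\ref{d:rel}. Admit every $x_0\in X_0$ related by $R_X(\kappa_0\one)$ to a state admitted by $\hat C$, and select one such state as $\hat\xi_0$. The admitted set is nonempty by Definition~\ref{d:rel}(1).

Suppose that to a consistent history ending in $\xi_t$ we have assigned a history consistent with $\hat C$, ending in $\hat\xi_t$, such that $(\hat\xi_t,\xi_t)\in R_X(\eps_t)$. Let $\hat\nu^c_t\in\hat U^c(\hat\xi_t)$ be the control prescribed by $\hat C$. Definition~\ref{d:rel}(2) provides $\nu^c_t\in U^c(\xi_t)$, which we take as the value of $C$.

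For each $\nu^d_t$, the same condition provides $\hat\nu^d_t$ with $(\hat\xi_t,\xi_t,\hat\nu_t,\nu_t)\in R(\eps_t)$. Hence $d_t\le\Gamma(\xi_t,\nu_t)$. For each $\xi_{t+1}\in r(\xi_t,\nu_t)$ it provides $\hat\xi_{t+1}\in\hat r(\hat\xi_t,\hat\nu_t)$ with $(\hat\xi_{t+1},\xi_{t+1})\in R_X(\eps_{t+1})$, where $\eps_{t+1}$ is given by \eqref{e:eps}. The extended abstract history is consistent with $\hat C$, which completes the induction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:lift}]
Let $\hat C$ admit $\hat x_0$ whenever $C^\star$ admits $(\hat x_0,\kappa_0\one)$. An abstract history determines $z^c_0,\dots,z^c_t$, and so lifts to the history of $S^\star$ with states $(\hat\xi_s,z^c_s)$ and inputs $(\hat\nu_s,c)$. Define $\hat C$ as the value of $C^\star$ on this lift. The controls available at $(\hat x,\eta)$ are exactly $\hat U^c(\hat x)$. By induction, the lift of a history consistent with $\hat C$ is consistent with $C^\star$. Hence $\hat C$ is defined on all of its consistent histories and has the stated property.
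\end{proof}

\end{document}
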